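\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{A Multi-Index Method for SPDEs Conditioned on\\ Arbitrarily Informative Data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns posterior expectations for a nonlinear stochastic heat equation, driven by space-time white noise on $[0,T]$ and conditioned on $m$ linear Gaussian observations. Multi-index methods are known to give mean square error $\varepsilon^2$ for such problems at the canonical cost $\mathcal O(\varepsilon^{-2})$, provided that mixed convergence rates are assumed. The known constants depend on the likelihood: they are typically exponential in $m$ and blow up as the observation noise vanishes. We remove both restrictions, for smooth bounded nonlinearities of any size. We construct a multi-index particle method whose mean square error with $N$ particles, averaged over data drawn from the model, is at most $CT^2/N$. The constant does not depend on the number, positions or precision of the observations. There is no discretization bias, the quantity of interest need only be bounded and measurable, and the total cost is $\varepsilon^{-2}$ times a polynomial in $m$ and $T$. We also show that the posterior decorrelates in time at one exponential rate for all observation schemes. Finally, we prove that the average over the data is essential: for worst-case data the problem is NP-hard.

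\noindent\textbf{Key words}: Multi-index Monte Carlo, Sequential Monte Carlo, Stochastic partial differential equations, Average-case complexity.
\end{abstract}

\section{Introduction}

Two approximations are needed to compute an expectation under the law of a stochastic partial differential equation (SPDE) conditioned on data. The equation has to be discretized, and the discretized posterior has to be sampled. Multilevel and multi-index Monte Carlo (MIMC) \cite{giles,mimc} aim to make the first approximation free, so that a mean square error (MSE) of $\varepsilon^2$ costs $\mathcal O(\varepsilon^{-2})$.

Jasra, Kamatani, Law and Zhou \cite{jklz} combined MIMC with Markov chain Monte Carlo (MCMC), and tested the result on a linear heat equation with space-time white noise and pointwise observations. Their analysis assumes mixed convergence rates, upper and lower bounds on the likelihood, and a uniform minorization of the Markov kernels. Sequential Monte Carlo (SMC) versions, ratio estimators and randomized indices followed \cite{jlx,jlwy,lycl}. In these results too, the constants are controlled through bounds on the likelihood. They are typically exponential in the number of observations and unbounded as the observation noise decreases. This is also how importance sampling from the prior degenerates \cite{apss}. The theory therefore says little about informative data, which is the reason for using MCMC or SMC at all.

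For the unconditioned equation, mixed rates are proved in \cite{hhp} and fast strong rates in \cite{agk}. For the conditioned equation, proposals guided by the data are developed in \cite{llopis,pam}. We are not aware of any cost bound for a conditioned nonlinear SPDE that is polynomial in the amount of data and uniform in its precision.

Here we prove such a bound, at the canonical rate, for nonlinear versions of the example in \cite{jklz}. We assume no convergence rate, mixing property or convexity, and the nonlinearity need not be small. For data drawn from the model, the results are the following.
\begin{itemize}
\item $CT^2\varepsilon^{-2}$ particles give MSE $\varepsilon^2$ for \emph{every} observation scheme. The total cost is at most $Cm^9T^{32}\varepsilon^{-2}$, however small the noise (Theorem \ref{thm:main}).
\item The posterior decorrelates exponentially in time, with constants independent of the scheme. For quantities that are local in time, the cost is then independent of $T$ (Propositions \ref{prop:forget} and \ref{prop:long}).
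\end{itemize}
For arbitrary data values, on the other hand, the problem is NP-hard, even for one fixed equation and $T=1$ (Proposition \ref{prop:hard}).

The proofs have three ingredients. First, for the linear equation, no observation scheme can weaken the Harnack inequality (Lemma \ref{lem:gauss}). Related contraction results for log-concave likelihoods are in \cite{whiteley}. Second, after averaging over the data, this property passes to the nonlinear equation and controls a look-ahead SMC sampler of the kind surveyed in \cite{lcl}. Averaging over the data was used for the particle Gibbs sampler in \cite{ldm}, for a fixed observation model. Third, the discretization bias is removed by a multi-index weight whose indices label repeated corrections of the drift, and not the space and time directions. This is in the spirit of parametrix and random grid expansions \cite{bk,ab}, and the indices are randomized as in \cite{rg}.

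Section \ref{sec:model} describes the model and recalls MIMC. Section \ref{sec:approach} gives the method and its analysis, and Section \ref{sec:hard} treats worst-case data. The appendices contain the estimates for the weight and the proof of decorrelation.

\section{Modelling Context}\label{sec:model}

Let $H=L^2((0,1);\mathbb R^p)$ and let $A=\partial_x^2+\theta$ with Dirichlet boundary conditions. With $\dot W$ a space-time white noise, consider
\begin{equation}\label{eq:spde}
\partial_tu=Au+f(u)+\dot W,\qquad u(0)=u_0,\qquad t\in[0,T],\quad T\ge1 .
\end{equation}

\begin{ass}[Model assumptions]\leavevmode
\begin{itemize}
\item[{\bf(A1)}] $\lambda:=\pi^2-\theta>0$ and $u_0\in H^1_0$. The map $f:\mathbb R^p\to\mathbb R^p$ is bounded, with bounded derivatives up to order $11$. Set $B=\sup|f|$.
\item[{\bf(A2)}] The data $Y$ consist of variables $Y^{(i)}=\ell_i(u(t_i))+\tau_i\zeta_i$. Here $t_i\in(0,T]$, $\tau_i>0$, $\ell_i$ is a linear combination of point evaluations, and the $\zeta_i$ are standard normal, independent of each other and of $u$. The quantity of interest $\varphi$ is a measurable function of point values of $u$, with $|\varphi|\le1$. There are at most $m\geq1$ observations, and at most $m$ point values enter $Y$ and $\varphi$.
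\end{itemize}
\end{ass}

We call $(t_i,\ell_i,\tau_i)_i$ the \emph{scheme}. The aim is to compute $\E[\varphi|Y]$. Throughout, $C$ and $c$ are positive constants that may depend on $p,\theta,f,u_0$, but \emph{never on $T$, $m$, $\varphi$ or the scheme}. Hilbert norms are written $|\cdot|$, and $\|\mu\|=\sup_{|\phi|\le1}|\mu(\phi)|$ for a signed measure $\mu$.

Let $\sD=(0,T]\times(0,1)\times\{1,\dots,p\}$ and $\cH=L^2(\sD)$. For $z=(t,x,a)$, let $u(z)$ be component $a$ of $u(t,x)$. Write $\G$ for the Gaussian law of the model with $f=0$. Under $\G$,
\begin{equation}\label{eq:lin}
u(z)=\bar u(z)+W(G_z),
\end{equation}
where $\bar u(t)=e^{tA}u_0$ and $G_z\in\cH$ is the Green function. Put $|z-z'|=|t-t'|^{1/2}+|x-x'|$ for points in the same component. The eigenfunction expansion gives
\begin{equation}\label{eq:green}
|G_z|\le C,\qquad |G_z-G_{z'}|^2\le C|z-z'| .
\end{equation}
For a bounded predictable drift $F$, define
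$$
\dif\PP^F=\cE(F)\,\dif\G,\qquad \cE(F)=\exp\Big(\int F\,\dif W-\tfrac12|F|_\cH^2\Big).
$$
We keep \eqref{eq:lin} under every $\PP^F$, so that $W-\int F$ is the white noise. By Girsanov's theorem, $F=f(u)$ gives the law $\PP$ of \eqref{eq:spde} and its data.

Cost is counted in the real-number model. One unit is charged for an elementary operation, a uniform or normal draw, or an evaluation of $\varphi$, of $f$ or of a derivative of $f$. The same is charged for the explicit series $\bar u(z)$, $G_z(z')$, $\langle G_z,G_{z'}\rangle$ and $\langle G_z,1_{\mathsf c}\rangle$, with $\mathsf c$ a rectangle.

\subsection{Blocks and Moment Bounds}

Set $a_0=\lambda\tanh(\lambda/2)/4$, and fix an integer $L\ge1$ such that
\begin{equation}\label{eq:kappa}
\kappa:=\frac{2\lambda}{e^{2\lambda L}-1}\le\frac{a_0}{288}.
\end{equation}
Enlarging $T$, assume that $T=nL$. Block $j$ is the interval $((j-1)L,jL]$. Let $U_j$ be the path of $u$ on its closure, let $Y_j$ be the observations made in it, and set $X_j=u(jL)$. Blocks without observations are appended after block $n$ when needed.

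A predictable drift $F$ is \emph{admissible} if $|F_t|\le B$ and its restriction to block $j$ is a function of $U_j$. Then $\cE(F)=R_1\cdots R_n$ with $R_j$ a function of $U_j$, and $(U_j,Y_j)$ depends on the past only through $X_{j-1}$. Setting $F$ to zero on some blocks preserves admissibility. If two admissible drifts agree outside $k$ blocks, then
\begin{equation}\label{eq:girs}
\E^{F'}\big[(\dif\PP^F/\dif\PP^{F'})^q\big]\le e^{C_qk},\qquad q\in\mathbb R .
\end{equation}
By Jensen's inequality the same holds for conditional expectations of this density.

For every admissible drift and every set $I$ of indices,
\begin{equation}\label{eq:tails}
\E^F\exp\Big(a_0\sum_{j\in I}|X_j|^2\Big)\le e^{C|I|},\qquad
\E^F\exp\Big(c\,\frac{|u(z)-u(z')|^2}{|z-z'|}\Big)\le C .
\end{equation}
To see this, write $u=O+r$, where $O$ is the centred Gaussian stochastic convolution and $r(t)=e^{tA}u_0+\int_0^te^{(t-s)A}F_s\dif s$. The usual semigroup bounds give $|r(t)|_{H^1}\le C$ and $|r(z)-r(z')|^2\le C|z-z'|$ pathwise. With \eqref{eq:green}, this proves the second inequality. The covariance operator of $(O(jL))_{j\in I}$ has trace at most $C|I|$ and norm at most $\coth(\lambda/2)/(2\lambda)=1/(8a_0)$. This proves the first.

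\subsection{MIMC Methods}

MIMC \cite{mimc} expresses the target as a sum of increments indexed by $\alpha=(\alpha_1,\dots,\alpha_d)$. Suppose that increment $\alpha$ can be sampled with second moment $\mathcal O(\prod_i2^{-\beta_i\alpha_i})$ at cost $\mathcal O(\prod_i2^{\gamma_i\alpha_i})$. If $\beta_i>\gamma_i$ for all $i$, then drawing $\alpha$ at random gives an unbiased estimator with finite variance and finite expected cost \cite{rg,lycl}. When the indices are the space and time resolutions, this condition is a regularity assumption on the equation. Our increments will have second moment $\mathcal O(\prod_i2^{-\alpha_i})$ and cost $\mathcal O(2^{9\min_i\alpha_i})$. Thus $\beta_i=1$ and $\gamma_i=9/d$, and the condition is met by choosing $d=10$.

\section{Approach}\label{sec:approach}

We sample a discretized posterior by SMC, and then give each particle a signed weight that removes the discretization bias.

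\subsection{The Sampler}\label{sec:smc}

Fix an admissible drift $F$. Let $\xi_j$ be either $U_j$, or a finite vector of variables $u(z)$ and $W(h)$ from block $j$ that determines $R_j$. Write $\mathsf g$ for densities of the data under $\G$. For $j\le n$ define
\begin{align*}
\gamma_j(\dif\xi_{1:j})&=R_1\cdots R_{j-1}\,\mathsf g(y_{1:j+1})\,\G(\dif\xi_{1:j}|y_{1:j+1}),&\eta_j&=\gamma_j/\gamma_j(1),\\
M_j(\xi_{1:j-1},\dif\xi_j)&=\G(\dif\xi_j|\xi_{1:j-1},y_{1:j+1}),& w_j&=R_j\,\mathsf g(y_{j+2}|\xi_{1:j},y_{1:j+1}).
\end{align*}
Thus $\eta_j$ is the law of $\xi_{1:j}$ given $Y_{1:j+1}$ when the drift is switched off on blocks $j$ and $j+1$. We allow a last, auxiliary variable $\xi_{n+1}$ drawn from some kernel $M_{n+1}$. Let $\pi$ be the posterior of $\xi_{1:n}$ under $\PP^F$, extended by this kernel. Let $Z$ be the density of the data under $\PP^F$, and put $\gamma_{n+1}=Z\pi$ and $\eta_{n+1}=\pi$. By Bayes' formula, $\gamma_{j+1}(\phi)=\gamma_j(w_jM_{j+1}\phi)$ for all $j\le n$.

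The sampler draws $N$ particles from $\eta_1$. For $j=1,\dots,n$, each of $N$ new particles independently selects an ancestor with probability proportional to $w_j$, and extends it by $M_{j+1}$. Let $\eta_j^N$ be the empirical measure of generation $j$, and set $\gamma_j^N=\gamma_1(1)\prod_{i<j}\eta_i^N(w_i)\,\eta_j^N$.

All the uniformity in the scheme comes from the next lemma.

\begin{lem}[Conditional Harnack inequality]\label{lem:gauss}
Run the equation with $f=0$ from $u(0)=x\in H$, with any scheme on $(0,T']$, where $T'\ge L$. Let $q(\cdot|x,y)$ be the law of $u(L)$ given $Y=y$. For all $x,\tilde x,y$, the measures $q(\cdot|x,y)$ and $q(\cdot|\tilde x,y)$ are equivalent. Under the first,
$$
\log\frac{\dif q(\cdot|\tilde x,y)}{\dif q(\cdot|x,y)}\sim N(-\mathsf v/2,\mathsf v),\qquad \mathsf v\le\kappa|x-\tilde x|^2,
$$
where $\mathsf v$ is a quadratic form in $x-\tilde x$.
\end{lem}

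\begin{proof}
The noise $\varpi=(W,\zeta)$ is a standard Gaussian on $L^2(0,T';H)\oplus\mathbb R^{m'}$, where $m'$ is the number of observations. Write $Y=Kx+\Lambda\varpi$ and $u(L)=e^{LA}x+\Gamma\varpi$, with $K,\Lambda,\Gamma$ linear. The map $\Lambda$ is onto because $\tau_i>0$. Let $\Lambda^+$ be its pseudo-inverse and $\Pi$ the orthogonal projection onto its kernel. Given $Y=y$,
$$
u(L)\overset{\rm law}{=}(e^{LA}-\Gamma\Lambda^+K)x+\Gamma\Lambda^+y+\Gamma\Pi\varpi .
$$
By linearity and the Cameron--Martin theorem, it suffices to find $k\in\ker\Lambda$ with $\Gamma k=(e^{LA}-\Gamma\Lambda^+K)x$ and $|k|^2\le\kappa|x|^2$.

Put $(h,e)=-\Lambda^+Kx$, which is orthogonal to $\ker\Lambda$. Let $v$ solve $\dot v=Av+h$ with $v(0)=x$. Then $\ell_i(v(t_i))+\tau_ie_i=0$ for all $i$, and $v(L)=(e^{LA}-\Gamma\Lambda^+K)x$. For a Lipschitz scalar function $\phi$ with $\phi(0)=0$, set
$$
k_\phi=\big(\phi h+\dot\phi v,\ (\phi(t_i)e_i)_i\big).
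$$
The solution from zero with forcing $\phi h+\dot\phi v$ is $\phi v$. Hence $k_\phi\in\ker\Lambda$ and $\Gamma k_\phi=\phi(L)v(L)$. Orthogonality gives
\begin{equation}\label{eq:orth}
\int\phi|h|^2\dif t+\int\dot\phi\,\langle h,v\rangle\dif t+\sum_i\phi(t_i)e_i^2=0 .
\end{equation}
Taking an arbitrary $\dot\phi\ge0$ shows that $\langle h,v\rangle\le0$ for almost every $t$. Therefore $\frac{\dif}{\dif t}|v|^2\le-2\lambda|v|^2$, and $|v(t)|\le e^{-\lambda t}|x|$. Next, \eqref{eq:orth} with $\phi^2$ in place of $\phi$ shows that $|k_\phi|^2=\int\dot\phi^2|v|^2\dif t$. Choose $\dot\phi=\kappa e^{2\lambda t}1_{\{t\le L\}}$. Then $\phi(L)=1$ and $|k_\phi|^2\le\kappa|x|^2$.
\end{proof}

Let $h_j$ be the density of the $\xi_{1:j}$-marginal of $\pi$ with respect to $\eta_j$. In particular $h_{n+1}=1$.

\begin{lem}[One block of look-ahead suffices]\label{lem:look}
For every admissible $F$, every scheme and every $j$, we have $\E^F[h_j^4]=\E^F[\eta_j(h_j^5)]\le C$.
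\end{lem}

\begin{proof}
Taking marginals can only decrease $\eta_j(h_j^5)$, so assume that $\xi_i=U_i$. Let $Q$ be the model with the drift switched off on blocks $j$ and $j+1$, and let $R=\dif\PP^F/\dif Q$. Under $Q$, given $(U_{1:j},Y_{1:j+1})$, the law of $X_{j+1}$ is $q(\cdot|X_j,Y_{j+1})$. Write $q(\cdot|x)$ for the density of $q(\cdot|x,Y_{j+1})$ with respect to $q(\cdot|0,Y_{j+1})$.

Let $\mathcal A=\sigma(Y_{1:j+1},X_{j+1})$. The $Q$-law of $U_{1:j}$ given $\mathcal A$ has density
$$
\iota=\frac{q(X_{j+1}|X_j)}{\int q(X_{j+1}|x')\,\eta_j(\dif x')}
$$
with respect to $\eta_j$. Let $X_j'$ be a conditionally independent copy of $X_j$ given $Y_{1:j+1}$. Unconditionally, it has the same law as $X_j$. Jensen's inequality in the denominator, Lemma \ref{lem:gauss} and the Cauchy--Schwarz inequality give
$$
\E_Q[\iota^8]\le\E_Q\exp(36\kappa|X_j-X_j'|^2)\le\E_Q\exp(144\kappa|X_j|^2)\le C,
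$$
by \eqref{eq:kappa} and \eqref{eq:tails}.

Under $\PP^F$, the law of $U_{1:j}$ given $\mathcal A$ has density $\tilde h=\iota\,\E_Q[R|U_{1:j},\mathcal A]/\E_Q[R|\mathcal A]$ with respect to $\eta_j$. By H\"older's inequality and \eqref{eq:girs}, $\E^F[\tilde h^4]=\E_Q[R\tilde h^4]\le C$. Given $\mathcal A$, the later data are independent of $U_{1:j}$. So $h_j$ is the average of the densities $\tilde h$ over the posterior of $X_{j+1}$. By convexity, $\E^F[\eta_j(h_j^5)]\le\E^F[\eta_j(\tilde h^5)]=\E^F[\tilde h^4]$.
\end{proof}

The first inequality below uses the standard martingale of \cite{delmoral}. A closely related $\chi^2$ bound, under an additional one-step boundedness condition, is in \cite{golowich}.

\begin{prop}[Sampling error]\label{prop:smc}
For every admissible $F$ and every $\pi$-integrable $\psi$,
\begin{equation}\label{eq:smc}
\E\Big[\big|Z^{-1}\gamma_{n+1}^N(\psi)-\pi(\psi)\big|\,\Big|\,Y\Big]\le\frac1{\sqrt N}\sum_{j=1}^{n+1}\pi(h_j\psi^2)^{1/2}.
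\end{equation}
Moreover, the law $\pi^N$ of one final particle, given $Y$, satisfies $\E^F\|\pi^N-\pi\|\le CT/\sqrt N$.
\end{prop}

\begin{proof}
Fix the data, and let $\mathcal F_j$ be generated by the first $j$ generations. By construction $\E[\gamma_{j+1}^N(\phi)|\mathcal F_j]=\gamma_j^N(w_jM_{j+1}\phi)$, so $\gamma_j^N$ is unbiased for $\gamma_j$. Put $\psi_{n+1}=\psi$ and $\psi_j=w_jM_{j+1}\psi_{j+1}$. Then $\gamma_j^N(\psi_j)$ is a martingale with mean $Z\pi(\psi)$, and $\gamma_j(1)\psi_j=Zh_j\,\pi(\psi|\xi_{1:j})$.

Given $\mathcal F_{j-1}$, the mass $\gamma_j^N(1)$ is known and the particles are i.i.d. The conditional variance of the $j$th martingale increment is therefore at most $N^{-1}\gamma_j^N(1)\,\E[\gamma_j^N(\psi_j^2)|\mathcal F_{j-1}]$. Take square roots, and use the Cauchy--Schwarz inequality and unbiasedness. The $L^1$ norm of the increment is then at most
$$
N^{-1/2}\big(\gamma_j(1)\gamma_j(\psi_j^2)\big)^{1/2}\le N^{-1/2}Z\,\pi(h_j\psi^2)^{1/2}.
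$$
Summing over $j$ gives \eqref{eq:smc}. Finally, $\pi^N=\E[\eta^N_{n+1}]$ and $\pi=\E[Z^{-1}\gamma_{n+1}^N(1)\,\eta^N_{n+1}]$. Hence $\|\pi^N-\pi\|\le\E|Z^{-1}\gamma^N_{n+1}(1)-1|$. Apply \eqref{eq:smc} with $\psi=1$, and then Lemma \ref{lem:look}.
\end{proof}

This covers the whole path posterior, and it uses no regularity of the drift.

\subsection{The Multi-Index Weight}\label{sec:weight}

Let $\delta_0^{-1}=\lceil mT^3/c_0\rceil$, where $c_0\in(0,1)$ is fixed in Lemma \ref{lem:close}, and let $\delta_l=2^{-l}\delta_0$. Divide each component of $\sD$ into level-$l$ cells of duration $\delta_l^2$ and width $\delta_l$. Let $[z]_l$ be the lower left corner of the cell containing $z$. With $F_\infty(t,x,a)=f_a(u(t,x))$, define
$$
F_l(z)=F_\infty([z]_l),\qquad \dot F_s=F_{l+1}-F_l,\qquad F_s=F_l+(s-l)\dot F_s\qquad(l\le s<l+1).
$$
From now on a subscript on $F$ denotes a level. Every $F_s$ is admissible. Write $\PP_s$, $\E_s$ and $\cE_s$ for the corresponding law, expectation and density, so that $\PP_\infty=\PP$. For $l\le s<l+1$,
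$$
\log\cE_s=\sum_{\mathsf c}\Big(F_s(\mathsf c)W(1_{\mathsf c})-\tfrac12F_s(\mathsf c)^2|\mathsf c|\Big),
$$
where the sum is over the cells of level $l+1$. This is an explicit function of finitely many point values and cell increments.

We use two derivatives of such functions. The operator $D_z=\sum_{z'}G_{z'}(z)\,\partial/\partial u(z')$ acts on the point values and leaves the increments fixed. For $\omega\in\cH$, the operator $\nabla_\omega$ is the derivative when $W$ is shifted in the direction $\omega$. It moves $u(z')$ by $\langle G_{z'},\omega\rangle$ and $W(h)$ by $\langle h,\omega\rangle$.

Let $V\subset\cH$ be spanned by the $G_z$ at the points that enter $Y$ and $\varphi$. With $(b_i)$ an orthonormal basis of $V$, set
\begin{equation}\label{eq:omega}
\omega_z=\sum_ib_i(z)\,b_i,\qquad\text{so that}\qquad\int_\sD|\omega_z|^2\dif z=\dim V\le m .
\end{equation}

Let $d=10$. For $0\le k\le d$ and $\alpha\in[0,\infty)^k$, put $\alpha_*=0$ if $k<d$, and $\alpha_*=\min_i\alpha_i$ if $k=d$. Let $\sD_k$ be the set of $(z_1,\dots,z_k)\in\sD^k$ with strictly increasing times. For such points let $a_i=\dot F_{\alpha_i}(z_i)$, and define the multi-increment
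\begin{equation}\label{eq:J}
J_\alpha(z_{1:k})=\sum_{S\subset\{1,\dots,k\}}\Big(\prod_{i\in S}\big(W(\omega_{z_i})-\nabla_{\omega_{z_i}}\big)\Big)\Big[a_1D^S_1\big(a_2D^S_2(\cdots a_kD^S_k\,\cE_{\alpha_*})\big)\Big].
\end{equation}
Here $D_i^S$ is the identity for $i\in S$, and $D_i^S=D_{z_i}$ otherwise. For $k=0$ we set $J=\cE_0$.

Independently of everything else, draw $k$ uniformly from $\{0,\dots,d\}$. Draw i.i.d.\ $\alpha_i$ with density $\mu(s)\propto2^{-0.95s}$ on $[0,\infty)$, and i.i.d.\ $z_i$ uniformly on $\sD$. The weight is
\begin{equation}\label{eq:psi}
\psi=\frac{(d+1)\,|\sD|^k\,1_{\sD_k}(z_{1:k})}{\prod_i\mu(\alpha_i)}\;\frac{J_\alpha(z_{1:k})}{\cE_0}.
\end{equation}
Let $\Sigma=\E_0[\psi^2|W]$. The following is proved in Appendix \ref{app:weight}.

\begin{lem}[Properties of the weight]\label{lem:weight}
Assume (A1--2). Then $\E_0[\Sigma^8]\le C$. Moreover, $\E_0[\psi\Psi]=\E_\infty[\Psi]$ for every bounded measurable function $\Psi$ of $(W(b_i))_i$.
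\end{lem}

The likelihood does not appear in $\psi$. This is why the noise levels $\tau_i$ play no role.

\subsection{Method and Analysis}

Run the sampler with $F=F_0$. Let $\xi_j$ consist of the level-$0$ corner values and cell increments of block $j$, together with the point values in that block that enter $Y$ or $\varphi$. The last kernel $M_{n+1}$ draws $(k,\alpha,z_{1:k})$. It then draws the remaining Gaussian variables in \eqref{eq:J} from their $\G$-law given $\xi_{1:n}$. This is also their conditional law under the level-$0$ posterior, because $\cE_0$ and the likelihood are functions of $\xi_{1:n}$.

One run returns the ratio $\eta^N_{n+1}(\psi\varphi)/\eta^N_{n+1}(\psi)$, projected onto $[-1,1]$. It returns $0$ if the denominator is not positive. Let $\widehat\varphi^N$ be the median of five independent runs.

\begin{theo}[Main result]\label{thm:main}
Assume (A1--2), and let the data be drawn from the continuum model \eqref{eq:spde}. There is a $C<\infty$, independent of $T$, $m$, $\varphi$ and the scheme, such that for all $N\ge1$
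$$
\E\Big[\big(\widehat\varphi^N-\E[\varphi|Y]\big)^2\Big]\le\frac{CT^2}{N}.
$$
The expected cost is at most $Cm^9T^{30}(N+T)$. In particular, for $\varepsilon\in(0,1)$, an MSE of $\varepsilon^2$ is obtained at cost $Cm^9T^{32}\varepsilon^{-2}$.
\end{theo}

\begin{proof}
Write $\pi_0$ and $Z_0$ for the extended posterior and the data density at level $0$. Put $\varrho=\E_0[\cE_\infty/\cE_0|Y]$, the density of the true law of $Y$ with respect to its level-$0$ law. Apply Lemma \ref{lem:weight} with $\Psi$ equal to the likelihood, and then to $\varphi$ times the likelihood. This gives
$$
\pi_0(\psi)=\varrho,\qquad\pi_0(\psi\varphi)=\varrho\,\E[\varphi|Y].
$$
For one run, set $\epsilon_1=Z_0^{-1}\gamma^N_{n+1}(\psi\varphi)-\pi_0(\psi\varphi)$ and $\epsilon_2=Z_0^{-1}\gamma_{n+1}^N(\psi)-\varrho$. If $|\epsilon_2|\le\varrho/2$, the error of the run is at most $2(|\epsilon_1|+|\epsilon_2|)/\varrho$. Otherwise it is at most $2\le4|\epsilon_2|/\varrho$. By \eqref{eq:smc}, its mean absolute error given $Y$ is at most $\mathsf e/\sqrt N$, where
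$$
\mathsf e=\frac8\varrho\sum_{j=1}^{n+1}\E_0[h_j\Sigma\,|\,Y]^{1/2}.
$$
The median errs by more than $t$ only if three runs do. Given $Y$, this has probability at most $10\,\mathsf e^3(t\sqrt N)^{-3}$. The conditional MSE of $\widehat\varphi^N$ is therefore at most $C\mathsf e^2/N$. By the inequalities of Jensen and H\"older,
\begin{align}
\E[\mathsf e^4]=\E_0[\varrho\,\mathsf e^4]&\le Cn^3\sum_j\E_0[\varrho^{-3}h_j^2\Sigma^2]\nonumber\\
&\le Cn^3\sum_j\E_0[\varrho^{-12}]^{1/4}\,\E_0[h_j^4]^{1/2}\,\E_0[\Sigma^8]^{1/4}\le Cn^4 .\label{eq:e4}
\end{align}
The last step uses Lemmas \ref{lem:close}, \ref{lem:look} and \ref{lem:weight}. This proves the error bound.

For the cost, $(\xi_{1:n},Y)$ has dimension at most $\nu:=Cm^3T^{10}$. The Gaussian kernels and densities are prepared in $\mathcal O(n\nu^3)$ operations. Moving one particle through the $n$ blocks then costs $\mathcal O(n\nu^2)\le\mathcal O(\nu^3)$. The multi-increment involves $\mathcal O(\nu2^{3\alpha_*})$ Gaussian variables, since each $a_i$ needs only two space-time points, however large $\alpha_i$ is. They are sampled by dense linear algebra in $\mathcal O(\nu^32^{9\alpha_*})$ operations. Formula \eqref{eq:J} contains a bounded number of directional derivatives, so automatic differentiation evaluates it within the same bound. Finally, $\E[2^{9\alpha_*}]<\infty$ because $0.95\,d>9$.
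\end{proof}

\begin{rem}[Scope]
The theorem concerns complexity, and we make no claim about practical efficiency. The exponents $9$ and $32$ come from dense linear algebra and crude estimates. The constant obtained from \eqref{eq:girs} is exponential in $B^2$. Multiplicative noise and unbounded nonlinearities are not covered.
\end{rem}

\subsubsection{Long horizons}

Qualitative conditional ergodicity for SPDEs, with a fixed nondegenerate observation model, is established in \cite{tvh}. The next result gives one exponential rate for all schemes. It is proved in Appendix \ref{app:forget}.

\begin{prop}[Decorrelation]\label{prop:forget}
Let $F$ be admissible and $0\le a<b\le n$. Let $\pi_{-}$, $\pi_{+}$ and $\pi_{-+}$ be the posterior laws of $u|_{[0,aL]}$, of $u|_{[bL,T]}$ and of the pair. For every scheme,
$$
\E^F\|\pi_{-+}-\pi_-\otimes\pi_+\|\le Ce^{-c(b-a)}.
$$
\end{prop}

\begin{prop}[Cost for local quantities]\label{prop:long}
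Assume (A1--2), with $m$ now bounding the numbers of observations and point values per block. If $\varphi$ depends on one block only, an MSE of $\varepsilon^2$ is obtained at cost $Cm^9\varepsilon^{-2}\log^{41}(2/\varepsilon)$, whatever $T$ is.
\end{prop}

\begin{proof}
Let $\varphi$ depend on block $k$, and put $a=k-w$ and $b=k+w$ for an integer $w\ge2$. Suppose first that $a\ge1$. Let $\varphi_*=\E[\varphi|X_a,Y_{a+1:b}]=\E[\varphi|X_a,Y_{1:b}]$. Apply Proposition \ref{prop:forget} to the scheme $Y_{1:b}$. It shows that $\varphi_*$ and $\E[\varphi|X_b,Y_{1:b}]$ are both within $Ce^{-cw}$ of $\E[\varphi|Y_{1:b}]$ in $L^1$. Since $\E[\varphi|X_b,Y_{1:b}]=\E[\varphi|X_b,Y]$, it follows that $\E|\E[\varphi|Y]-\varphi_*|\le Ce^{-cw}$.

Let $\widetilde\PP$ be the model \eqref{eq:spde} started from $0$ at time $(a-1)L$, with data $Y_{a+1:b}$ only. Let $\widetilde\varphi$ be its posterior mean of $\varphi$. The function $\varphi_*$ is the same in both models, so Proposition \ref{prop:forget} gives $\widetilde\E|\widetilde\varphi-\varphi_*|\le Ce^{-cw}$.

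For nonnegative functions $\phi$ of $(X_a,Y_{a+1:b})$ we claim that
\begin{equation}\label{eq:transfer}
\E[\phi]\le C\,\widetilde\E[\phi^2]^{1/2}.
\end{equation}
It suffices to treat functions of $X_a$. Apply H\"older's inequality three times with exponent $2^{1/3}$. First switch off the drift on block $a$, using \eqref{eq:girs}. Then replace $X_{a-1}$ by $0$, using Lemma \ref{lem:gauss} without observations. This costs a factor $\E\exp(2\kappa|X_{a-1}|^2)\le C$. Finally switch the drift on again. This proves \eqref{eq:transfer}.

All the conditional means are bounded by one, so $\E[(\E[\varphi|Y]-\widetilde\varphi)^2]\le Ce^{-cw}$. Take $w=\lceil C\log(2/\varepsilon)\rceil$ and apply the method to $\widetilde\PP$, which has horizon $\mathcal O(w)$ and $\mathcal O(mw)$ points. By \eqref{eq:e4} and \eqref{eq:transfer}, its MSE about $\widetilde\varphi$ under the true data is at most $Cw^2/N$. The cost follows from Theorem \ref{thm:main}. If $a<1$, it is enough to discard the data after block $b$.
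\end{proof}

\section{Worst-Case Data}\label{sec:hard}

The bounds in \cite{jklz} are stated for each fixed value of the data. The next result shows that a polynomial bound of that kind is not to be expected, for any method.

\begin{prop}[Hardness]\label{prop:hard}
There is an equation satisfying (A1), with $p=2$ and $T=1$, for which the following problem is NP-hard. Given a rational scheme as in (A2), rational data $y$, and a $\{0,1\}$-valued $\varphi$ computable in polynomial time from the point values, distinguish $\E[\varphi|Y=y]=0$ from $\E[\varphi|Y=y]\ge1/2$.
\end{prop}

\begin{proof}
Take $\theta=0$, $u_0=0$ and $f(u^1,u^2)=(0,\chi(u^1))$, where $\chi(s)=s^2(1-s)^2/(1+s^2(1-s)^2)$. We reduce from positive one-in-three satisfiability, which is NP-complete \cite{schaefer}. Given triples in $\{1,\dots,r\}$, it asks for $s\in\{0,1\}^r$ whose sum over each triple is $1$. Adding unused variables, we may take $r$ large.

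\emph{The instance.} Let $\beta=r^{14}$ and $M=r^{28}$. Divide $\mathsf R=[\frac14,\frac12]\times[0,\frac1{4r}]$ into an $M\times M$ grid of equal rectangles, and call their lower left corners nodes. On $\mathsf R$ put $v_a(t,x)=u^1(t,\frac14+\frac{a-1}{2r}+x)$ for $a=1,\dots,r$. At each node and for each triple, observe the sum of the three $v_a$, with $\tau=r^{21}$ and value $1$. Also observe $u^2(1,\frac12)$, with $\tau=1$ and value $-\beta$. Let $\varphi=1$ if $(1_{\{v_a>1/2\}})_a$ is a solution at some node, and $\varphi=0$ otherwise. If there is no solution, then $\varphi\equiv0$. Suppose from now on that $s$ is a solution.

Let $G\ge0$ be the scalar Green function at $(1,\frac12)$, and set $\mathcal V=\int G\chi(u^1)\in[0,1]$. Let $\mathcal W$ be the average over nodes of the sum over triples of the squared residuals. Given $u^1$, the last observation is normal with mean $\mathcal V$ and variance $\sigma^2=1+|G|^2$. The posterior of $u^1$ is therefore its Gaussian prior reweighted by
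$$
\mathcal L=\exp\big(-(2\beta\mathcal V+\mathcal V^2)/(2\sigma^2)-\beta\mathcal W/2\big),\qquad e^{-C\beta(\mathcal V+\mathcal W)}\le\mathcal L\le e^{-c\beta(\mathcal V+\mathcal W)}.
$$

\emph{The normalizing constant.} Let $\epsilon=c_1r^{-2}$ with $c_1$ small. Using cutoffs of width $\epsilon$ in time and $\epsilon/r$ in space, construct a smooth compactly supported field $v^*$ with the following properties. It has $v_a^*=s_a$ on $\mathsf R$. It lies in $\{0,1\}$ outside a set of measure $C\epsilon$. Its squared Cameron--Martin norm is $|(\partial_t-\partial_x^2)v^*|^2\le C(r/\epsilon)^4$.

By \eqref{eq:green}, the covering numbers of $u^1$ in its canonical metric are at most $C\epsilon^{-6}$. For a centred Gaussian field that vanishes at some point, such a bound implies $\PP(\|u^1\|_\infty\le\epsilon)\ge\exp(-C\epsilon^{-6})$. This is Talagrand's small ball bound; see \cite{lishao}. By the Cameron--Martin formula and symmetry, the event $\{\|u^1-v^*\|_\infty\le\epsilon\}$ has prior probability at least $\exp(-C'r^{12})$, where $C'$ depends on $c_1$. On this event $\mathcal V\le C\sqrt\epsilon$ and $\mathcal W\le9r^3\epsilon^2$. Hence
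$$
\E[\mathcal L]\ge\exp(-C'r^{12}-C\sqrt{c_1}\,r^{13}).
$$

\emph{The event $\{\varphi=0\}$.} By \eqref{eq:green}, Dudley's bound and Gaussian concentration, every $v_a$ oscillates by at most $1/8$ on every rectangle, outside an event of prior probability $CrM^2e^{-c\sqrt M}$. Assume this bound on the oscillations, and assume $\varphi=0$. At each node, either some residual is at least $1/4$ in modulus, or some $v_a$ is at distance at least $1/4$ from $\{0,1\}$. If the first holds at half of the nodes, then $\mathcal W\ge1/32$. Otherwise $\chi(u^1)\ge c$ on a subset of $[\frac14,\frac12]\times[\frac14,\frac34]$ of measure at least $1/(32r)$. Since $G\ge c$ there, $\mathcal V\ge c/r$. Thus
$$
\E[\mathcal L1_{\{\varphi=0\}}]\le e^{-cr^{13}}+Cr^{57}e^{-cr^{14}},
$$
with $c$ independent of $c_1$. For $c_1$ small, the ratio of this bound to $\E[\mathcal L]$ tends to zero as $r\to\infty$.
\end{proof}

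\appendix

\section{Technical Results for the Weight}\label{app:weight}

Write $W_s=W-\int F_s$, which is a white noise under $\PP_s$.

\begin{lem}[Closeness of the levels]\label{lem:close}
If $c_0$ is small enough, then $\E_0[(\cE_s/\cE_0)^q]\le C$ for all $s\in[0,\infty]$ and $|q|\le32$.
\end{lem}

\begin{proof}
The ratio is the stochastic exponential of $\int(F_s-F_0)\dif W_0$. By the Cauchy--Schwarz inequality, its $q$th moment is at most $\E_0[\exp((2q^2-q)|F_s-F_0|^2_\cH)]^{1/2}$. By Jensen's inequality over $z\in\sD$, this expectation is at most $\sup_z\E_0\exp(CT|F_s(z)-F_0(z)|^2)$. The function $f$ is Lipschitz, and the points involved are within $2\delta_0$ of each other. Since $T\delta_0\le c_0$, the claim follows from \eqref{eq:tails}.
\end{proof}

For bounded predictable fields $\phi_i$, define by iterated It\^o integration
$$
I_s[\phi_1,\dots,\phi_k]=\cE_s\int_{\sD_k}\phi_1(z_1)\cdots\phi_k(z_k)\,W_s(\dif z_1)\cdots W_s(\dif z_k).
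$$
Set $I(\alpha)=I_{\alpha_*}[\dot F_{\alpha_1},\dots,\dot F_{\alpha_k}]$, which is $\cE_0$ when $k=0$.

\begin{lem}[Multi-index identity]\label{lem:taylor}
In $L^1(\G)$, $\ \cE_\infty=\sum_{k=0}^d\int_{[0,\infty)^k}I(\alpha)\,\dif\alpha$.
\end{lem}

\begin{proof}
Fix an integer $l$. On the linear span of $F_0,\dots,F_l$, the map $\cE$ is pathwise smooth. The ratio $\cE(F_s+\phi)/\cE_s$ is the stochastic exponential of $\int\phi\,\dif W_s$. Its expansion in iterated integrals, with polarization, gives
$$
\cE^{(k)}(F_s)[\phi_1,\dots,\phi_k]=\sum_\sigma I_s[\phi_{\sigma(1)},\dots,\phi_{\sigma(k)}],
$$
where $\sigma$ runs over permutations. Consider the Taylor polynomial with moving centre,
$$
P(s)=\sum_{k<d}\frac1{k!}\,\cE^{(k)}(F_s)[(F_l-F_s)^{\otimes k}].
$$
Then $P(l)=\cE_l$, and the derivative telescopes to
$$
P'(s)=\frac1{(d-1)!}\,\cE^{(d)}(F_s)[\dot F_s,(F_l-F_s)^{\otimes(d-1)}].
$$
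Substitute $F_l-F_s=\int_s^l\dot F_{s'}\dif s'$. We obtain $P(0)=\sum_{k<d}\int_{[0,l]^k}I(\alpha)\dif\alpha$. Splitting $[0,l]^d$ according to its smallest coordinate, we also obtain $\int_0^lP'(s)\dif s=\int_{[0,l]^d}I(\alpha)\dif\alpha$.

Now let $l\to\infty$. By Pinsker's inequality and \eqref{eq:tails}, $\cE_l\to\cE_\infty$ in $L^1(\G)$. The It\^o isometry under $\PP_{\alpha_*}$ and \eqref{eq:tails} give $\E_\G|I(\alpha)|\le CT^{k/2}\prod_i2^{-\alpha_i/2}$, which is integrable in $\alpha$.
\end{proof}

\begin{lem}[Integration by parts]\label{lem:ibp}
If $\Psi$ is a smooth compactly supported function of $(W(b_i))_i$, then
$$
\E_\G[\Psi I(\alpha)]=\int_{\sD_k}\E_\G[\Psi J_\alpha(z_{1:k})]\,\dif z_{1:k}.
$$
\end{lem}

\begin{proof}
Let $s=\alpha_*$. Let $\mathcal D_z$ be the Malliavin derivative at $z$, and put $\partial_z=\mathcal D_z-F_s(z)$. The duality formula \cite[Section 1.3]{nualart} gives
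$$
\E_\G\Big[X\int\phi\,\dif W_s\Big]=\int_\sD\E_\G[\phi(z)\,\partial_zX]\,\dif z
$$
for $X\in\mathbb D^{1,2}$ and square integrable predictable $\phi$. The functionals $X$ below depend on finitely many Gaussian variables and grow at most exponentially, as do their derivatives. Apply the formula $k$ times, starting from the latest time:
\begin{equation}\label{eq:dual}
\E_\G[\Psi I(\alpha)]=\int_{\sD_k}\E_\G\big[a_1\partial_{z_1}\big(a_2\partial_{z_2}(\cdots a_k\partial_{z_k}(\Psi\cE_s))\big)\big]\dif z_{1:k}.
\end{equation}

Treat the arguments of $\Psi$, the point values and the cell increments as separate variables. By the chain rule, $\mathcal D_z$ is a sum of three operators. The first acts on $\Psi$ and its derivatives, where it equals $\nabla_{\omega_z}$. The second is $D_z$. The third is the derivative in the increment of the cell containing $z$.

In \eqref{eq:dual} the third operator cancels $-F_s(z_i)$, by descending induction on $i$. Indeed, it commutes with the first two operators and with multiplication by the $a_j$, and it multiplies $\Psi\cE_s$ by $F_s(z_i)$. This factor commutes with $D_{z_j}$ for $j>i$, because it involves $u$ only at times before that of $z_j$.

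Expand what remains, and let $S$ be the set of indices at which $\Psi$ is differentiated. The corresponding term is $\prod_{i\in S}\nabla_{\omega_{z_i}}\Psi$ times the square bracket in \eqref{eq:J}. The Gaussian identity $\E_\G[X\nabla_\omega\Psi]=\E_\G[\Psi\,(W(\omega)-\nabla_\omega)X]$, applied $|S|$ times, completes the proof.
\end{proof}

\begin{lem}[Size of the multi-increment]\label{lem:size}
Let $\|\cdot\|_q$ be the norm of $L^q(\PP_0)$. Then
$$
\int_{\sD_k}\|J_\alpha(z_{1:k})/\cE_{\alpha_*}\|_{32}^2\,\dif z_{1:k}\le C(mT^2\delta_0)^k\prod_{i=1}^k2^{-\alpha_i}.
$$
\end{lem}

\begin{proof}
Put $s=\alpha_*$, $l=\lfloor s\rfloor$ and $\omega_i=\omega_{z_i}$. Fix $S$ in \eqref{eq:J}. Each index $i$ supplies one deterministic direction of differentiation. If $i\notin S$, it moves $u(z')$ by $g_i(z')=G_{z'}(z_i)$. If $i\in S$, it moves $W$ by $\omega_i$, and so it moves $u(z')$ by $g_i(z')=\langle G_{z'},\omega_i\rangle$. In the bounds below, $g_i(z')$ stands for the vector of all $p$ components at the location of $z'$. Write $\partial^\cB$ for the mixed derivative in the directions $i\in\cB$.

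By the product and chain rules, the term of $J_\alpha/\cE_s$ indexed by $S$ is a signed sum of at most $C$ products. Their factors are of three kinds:
\begin{itemize}
\item[(a)] $W(\omega_i)$ or $\langle\omega_i,\omega_{i'}\rangle$, with $i,i'\in S$;
\item[(b)] $\partial^\cB\log\cE_s$, with $\cB\ne\emptyset$;
\item[(c)] exactly one factor $\partial^\cB a_j$ for each $j$, where $\cB$ may be empty and every $i\in\cB\setminus S$ has $i<j$.
\end{itemize}
In each product, each direction is used exactly once. Let $q\ge2$ be fixed.

For (a), $W(\omega_i)=W_0(\omega_i)+\langle F_0,\omega_i\rangle$ gives $\|W(\omega_i)\|_q^2\le CT|\omega_i|^2$. Also $|\langle\omega_i,\omega_{i'}\rangle|\le|\omega_i||\omega_{i'}|$.

For (b), put $\bar g_i(z')=|g_i([z']_l)|+|g_i([z']_{l+1})|$ if $i\notin S$, and $\bar g_i=|\omega_i|$ if $i\in S$. By (A1) and \eqref{eq:green}, the predictable field $\partial^\cB F_s$ is bounded by $C\prod_{i\in\cB}\bar g_i$. We have
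$$
\partial^\cB\log\cE_s=\int\partial^\cB F_s\,\dif W+\sum_{i\in\cB\cap S}\langle\partial^{\cB\setminus i}F_s,\omega_i\rangle-\frac12\sum_{\cB'\subset\cB}\langle\partial^{\cB'}F_s,\partial^{\cB\setminus\cB'}F_s\rangle .
$$
Write $W=W_0+\int F_0$. The Burkholder and Cauchy--Schwarz inequalities give
$$
\|\partial^\cB\log\cE_s\|_q^2\le CT\int_\sD\prod_{i\in\cB}\bar g_i(z')^2\,\dif z' .
$$

For (c), let $\delta=\delta_{\lfloor\alpha_j\rfloor}\le2\delta_02^{-\alpha_j}$. Then $a_j=F_\infty(z_j^+)-F_\infty(z_j^-)$ for two corners with $|z_j^+-z_j^-|\le2\delta$. Put
$$
\bar g_{ij}=|g_i(z_j^+)|+|g_i(z_j^-)|+\delta^{-1/2}|g_i(z_j^+)-g_i(z_j^-)| .
$$
In the derivative of $F_\infty(z_j^+)$, change $z_j^+$ to $z_j^-$ one factor at a time. The derivatives of $f$ up to order $10$ are Lipschitz, so \eqref{eq:tails} gives $\|\partial^\cB a_j\|_q^2\le C\delta\prod_{i\in\cB}\bar g_{ij}^2$. For $i\in S$ we replace $\bar g_{ij}$ by its upper bound $C|\omega_i|$, which follows from \eqref{eq:green}.

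Now apply H\"older's inequality to one product, and move the $z'$-integrals outside. Each $i$ contributes one of the factors $|\omega_i|^2$, $\bar g_i^2$ or $\bar g_{ij}^2$. Apart from $z_i$, this factor depends at most on one $z'$ or on one $z_j$ with $j>i$. By \eqref{eq:green} and \eqref{eq:omega}, its integral over $z_i\in\sD$ is at most $Cm$, uniformly in the other variables. Integrate over $z_1,\dots,z_k$ in this order, and then over the variables $z'$. There are at most $k$ factors of kinds (a) and (b), and each contributes at most $CT^2$ more. The factors of kind (c) contribute $C\prod_j\delta_02^{-\alpha_j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Lemma \ref{lem:close} gives $\|J_\alpha/\cE_0\|_{16}\le C\|J_\alpha/\cE_{\alpha_*}\|_{32}$. By Minkowski's inequality and Lemma \ref{lem:size},
$$
\|\Sigma\|_8\le C\sum_{k=0}^dT^k\int_{[0,\infty)^k}\int_{\sD_k}\frac{\|J_\alpha/\cE_0\|_{16}^2}{\prod_i\mu(\alpha_i)}\,\dif z_{1:k}\,\dif\alpha\le C\sum_{k=0}^d\Big(mT^3\delta_0\int_0^\infty2^{-0.05s}\dif s\Big)^k\le C .
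$$
For smooth compactly supported $\Psi$, Lemmas \ref{lem:ibp} and \ref{lem:taylor} give
$$
\E_0[\psi\Psi]=\sum_{k=0}^d\int\E_\G[\Psi I(\alpha)]\,\dif\alpha=\E_\infty[\Psi].
$$
Both sides are integrals of $\Psi$ against finite signed measures, so the identity extends to bounded measurable $\Psi$.
\end{proof}

\section{Decorrelation of the Posterior}\label{app:forget}

We prove Proposition \ref{prop:forget} by exchanging the tails of two posterior samples. This is a one-dimensional form of the cluster swapping of \cite{sheffield}.

\emph{Step 1: reduction.} Let $\beta$ be the mean distance between the law of $(X_a,X_b)$ given $Y_{1:b}$ and the product of its marginals. By the Markov property, the law of $u|_{[0,aL]}$ given $(Y,u|_{[bL,T]})$ equals its law given $(Y_{1:b},X_b)$. The latter is at mean distance $\beta$ from its law given $Y_{1:b}$. By convexity, its law given $Y$ is within mean distance $\beta$ of its law given $Y_{1:b}$. The quantity to be bounded is thus at most $2\beta$. From now on $Y=Y_{1:b}$, $I=\{a+1,\dots,b\}$ and $k=|I|$.

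\emph{Step 2: exchanging tails.} Let $Q$ be the model with the drift switched off on the blocks in $I$, and let $R=\prod_{j\in I}R_j$. Under $Q$, given $Y$, the vector $X=X_{a:b}$ is a Markov chain. Its transitions $q_j$ are those of Lemma \ref{lem:gauss} for the data $Y_{j:b}$. The blocks are independent given their endpoints, so
$$
\E_Q[R|X,Y]=\prod_{j\in I}\E_Q[R_j|X_{j-1},X_j,Y_j].
$$
Take $Q(X_a\in\cdot|Y)\otimes\bigotimes_jq_j(\cdot|0,Y_{j:b})$ as reference measure. Under both $\PP^F$ and $Q$, the law of $X$ given $Y$ then has a positive density of the form $\prod_j\mathsf p_j(x_{j-1},x_j)$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Let $\bar\PP$ and $\bar Q$ be the laws of $(Y,X,X')$ in the two models. For $\PP^F$ define
$$
\rho_j=\frac{\mathsf p_j(X_{j-1},X_j')\,\mathsf p_j(X'_{j-1},X_j)}{\mathsf p_j(X_{j-1},X_j)\,\mathsf p_j(X'_{j-1},X'_j)},\qquad\rho_S=\prod_{j\in S}\rho_j\quad(S\subset I),
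$$
and define $\rho^0_j$ and $\rho_S^0$ in the same way for $Q$. Let $\sigma_j$ exchange $X_i$ and $X_i'$ for all $i\ge j$, and put $\sigma_S=\prod_{j\in S}\sigma_j$. This involution preserves the product reference measure and multiplies the density by $\rho_S$. Hence
\begin{equation}\label{eq:swap}
\E_{\bar\PP}[\Phi\circ\sigma_S]=\E_{\bar\PP}[\Phi\rho_S],\qquad\E_{\bar Q}[\Phi\circ\sigma_S]=\E_{\bar Q}[\Phi\rho^0_S].
\end{equation}

For a suitable $\phi$ with $|\phi|\le1$, we have $\beta=\E_{\bar\PP}[\Phi]$ with $\Phi=\phi(Y,X_a,X_b)-\phi(Y,X_a,X_b')$. This function satisfies $\Phi\circ\sigma_S=(-1)^{|S|}\Phi$. Let $\mathsf w=\prod_j(1+\rho_j)^{-1}$. The map $\sigma_S$ inverts $\rho_j$ for $j\in S$ and fixes the others. So $\mathsf w\circ\sigma_S=\rho_S\mathsf w$, and also $\sum_S\rho_S\mathsf w=1$. By \eqref{eq:swap},
\begin{equation}\label{eq:tanh}
\beta=\sum_S\E_{\bar\PP}[(\Phi\mathsf w)\circ\sigma_S]=\E_{\bar\PP}\Big[\Phi\prod_{j\in I}\frac{1-\rho_j}{1+\rho_j}\Big]\le2\,\E_{\bar\PP}\prod_{j\in I}\tanh\frac{|\log\rho_j|}2 .
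\end{equation}

\emph{Step 3: moments.} Under $\bar Q$, condition on $Y$ and on both chains up to index $j-1$. By Lemma \ref{lem:gauss}, $\log\rho_j^0\sim N(-\mathsf v_j,2\mathsf v_j)$ with $\mathsf v_j\le\kappa|X_{j-1}-X'_{j-1}|^2$. Thus $\prod_{j\in S}(\rho_j^0)^{-8}e^{-72\mathsf v_j}$ has mean one. Two applications of the Cauchy--Schwarz inequality, with \eqref{eq:kappa} and \eqref{eq:tails}, give
$$
\E_{\bar Q}[(\rho_S^0)^{-4}]^2\le\E_{\bar Q}\exp\Big(72\sum_{j\in I}\mathsf v_j\Big)\le\E_Q\exp\Big(288\kappa\sum_{j\in I}|X_{j-1}|^2\Big)\le e^{Ck}.
$$
Write $\mathsf r(X)=\E_Q[R|X,Y]$. Then $\Delta:=\dif\bar\PP/\dif\bar Q=\mathsf r(X)\mathsf r(X')/\E_Q[R|Y]$. By \eqref{eq:girs}, $\E_{\bar Q}[\Delta^q]\le e^{C_qk}$ for every real $q$. Also $\rho_S=\rho_S^0\,(\Delta\circ\sigma_S)/\Delta$. H\"older's inequality and \eqref{eq:swap} now give
\begin{align*}
\E_{\bar\PP}[\rho_S^{-1}]&=\E_{\bar Q}\Big[\Delta^2\,\big((\Delta\circ\sigma_S)^{-3}\rho_S^0\big)^{1/3}(\rho_S^0)^{-4/3}\Big]\\
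&\le\big(\E_{\bar Q}[\Delta^6]\;\E_{\bar Q}[\Delta^{-3}]\;\E_{\bar Q}[(\rho^0_S)^{-4}]\big)^{1/3}\le e^{Ck}.
\end{align*}

\emph{Step 4: conclusion.} Since $\E_{\bar\PP}[\rho_S]=1$,
$$
\E_{\bar\PP}\exp\Big(\tfrac12\sum_{j\in I}|\log\rho_j|\Big)\le\sum_{S\subset I}\E_{\bar\PP}\big[\rho_S^{1/2}\rho_{I\setminus S}^{-1/2}\big]\le e^{Ck}.
$$
By Markov's inequality there is a $C_1$ such that $\sum_j|\log\rho_j|\le C_1k$ outside an event of probability $e^{-k}$. When this bound holds, at least $k/2$ indices have $|\log\rho_j|\le2C_1$. Hence \eqref{eq:tanh} gives $\beta\le2e^{-k}+2\tanh(C_1)^{k/2}$. \qed

\end{document}
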